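# A Classification of the Priors That Are Updated by Down-Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paisley and Jordan (2016) sample the unobserved part of a beta process posterior by drawing from the prior and multiplying the weights by i.i.d. factors. We find every prior for which this method is exact under Bernoulli process sampling. Complete randomness is not assumed: it follows from exactness for samples of size one and two. For a given base measure, the solutions correspond one-to-one to the probability laws on $[0,1]$ other than $\delta_0$ and $\delta_1$. Each solution has a stick-breaking construction, and a simple Markov chain generates its factors. We also give a power-law extension. We then solve the problem for negative binomial counts recorded with arbitrary detection probabilities, where the solutions with finite expected counts correspond one-to-one to nonzero, possibly killed, subordinators.

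## 1. Introduction

Posterior sampling in a latent feature model must account for infinitely many atoms that the data have not touched. For the beta process, Paisley and Jordan (2016) showed that the prior can be reused for this purpose. If $H\sim\mathrm{BP}(\alpha,\mu)$ and $X_1,\dots,X_n$ are Bernoulli processes drawn from $H$, then

$$
H\mid X_1,\dots,X_n\ \overset d=\ \sum_{\theta\text{ observed}}\eta_\theta P_\theta\,\delta_\theta+\sum_i(1-\eta_i')\,\pi_i'\,\delta_{\theta_i'}. \tag{1}
$$

Here $\sum_i\pi_i'\delta_{\theta_i'}$ is a new draw from the prior, the $\eta$'s are i.i.d. $\mathrm{Beta}(n,\alpha)$, and $P_\theta\sim\mathrm{Beta}(k,n-k)$ for an atom seen $k$ times, with $P_\theta=1$ if $k=n$. The unobserved part is thus a *down-weighted* prior draw. They gave a similar formula for negative binomial processes. We ask which other priors can be updated in this way.

Beta processes (Hjort, 1990; Thibaux and Jordan, 2007) now belong to a general posterior theory. Under a completely random prior, the Lévy measure of the unobserved part is the prior Lévy measure times the probability of being missed (James, 2017; Broderick et al., 2018). James et al. (2015) sample it by thinning, which deletes atoms with a probability that depends on their weights. Among characterization results, Battiston et al. (2018) classify the feature allocations of product form. Beraha et al. (2025) show that the predictive law of new features depends only on the sample size exactly when the atoms form a Poisson process. These results do not say when the update is a random rescaling. The nearest equations we know relate size-biasing of a random variable to random scaling (Pakes, 1997).

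One might expect only the beta process to qualify, since a comparable self-reproduction property of partitions singles out the Ewens family (Kingman, 1978). We show instead that essentially any law can serve as the factor for one observation. That law then determines the prior, up to its base measure, and the factors for all sample sizes. The Lévy measures that arise are built from distributions that Bertoin and Yor (2001) introduced for another purpose.

Section 2 defines down-weighting, and Section 3 constructs the priors. Section 4 proves the classification for Bernoulli processes and derives its consequences. Section 5 treats negative binomial processes. Two examples in the appendix show the limits of the theorems.

## 2. Down-weighting

Let $\Theta$ be a Polish space. A *feature measure* is a random measure $H=\sum_i\pi_i\delta_{\theta_i}$ with distinct locations, weights in $(0,1]$, and $H(\Theta)<\infty$ almost surely. To exclude trivial cases, we require that with positive probability some weight is less than one.

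We write $H\sim\mathrm{CRM}(\mu,\lambda)$ if $\{(\theta_i,\pi_i)\}$ is a Poisson process with mean measure $\mu\times\lambda$, where $\mu$ is finite, nonzero and diffuse. We put $\lambda[f]=\int f\,d\lambda$ and always normalize Lévy measures by $\lambda[\pi]=1$. The beta process has $\lambda(d\pi)=\alpha\pi^{-1}(1-\pi)^{\alpha-1}d\pi$.

Given $H$, the atoms independently generate counts whose law depends only on the weight. An atom is *observed* if one of its counts is nonzero. The data are the locations and counts of the observed atoms. Let $H^\circ$ be the restriction of $H$ to the other atoms, and let $h(\pi)$ be the probability that an atom of weight $\pi$ is not observed. For $n$ Bernoulli processes, $h=(1-\pi)^n$. For $n$ negative binomial processes with shape $r$, $h=(1-\pi)^{nr}$.

**Definition 1 (Down-weighting).** Let $W$ be a random variable in $[0,1]$. The prior *admits down-weighting with factor $W$* for a given likelihood if $H^\circ$ is independent of the data and

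$$
H^\circ\overset d=\sum_iW^{(i)}\pi_i\delta_{\theta_i},
$$

where the $W^{(i)}$ are i.i.d. copies of $W$, independent of $H$.

**Lemma 1 (Moment criterion).** *The prior $\mathrm{CRM}(\mu,\lambda)$ admits down-weighting with factor $W$ if and only if*

$$
\lambda[\pi^sh]=\lambda[\pi^s]\,\mathbb EW^s,\qquad s=1,2,\dots \tag{2}
$$

*Proof.* By the marking theorem (Kingman, 1993), the unobserved atoms form a Poisson process with mean $\mu\times h\lambda$, independent of the observed atoms and their counts. The down-weighted atoms form a Poisson process with mean $\mu\times\lambda'$, where $\lambda'[f]=\mathbb E\,\lambda[f(W\pi)]$ with the convention $f(0)=0$. The finite measures $\pi h\lambda$ and $\pi\lambda'$ on $(0,1]$ agree exactly when their moments do. ∎

When (2) holds for some $W$, we say that $\lambda$ *admits* $h$. Moment sequences of laws on $[0,1]$ are closed under mixtures and termwise limits. Hence the set of functions that $\lambda$ admits is closed under mixtures and pointwise limits.

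## 3. A family of Lévy measures

Let $\rho$ be a finite measure on $[0,1]$. Write $m_s=\int w^s\rho(dw)$ and suppose that $0<m_1<1$. For a probability measure, this condition excludes only $\delta_0$ and $\delta_1$.

The next lemma is a case of the construction of Bertoin and Yor (2001), in the product form of Alili et al. (2014). We include the short proof.

**Lemma 2 (Constructing the Lévy measure).** *There is exactly one normalized Lévy measure $\lambda_\rho$ on $(0,1]$ with*

$$
\lambda_\rho[\pi^{s+1}]=(1-m_s)\,\lambda_\rho[\pi^s],\qquad s=1,2,\dots \tag{3}
$$

*Proof.* Uniqueness holds because (3) fixes the moments of $\pi\lambda_\rho$.

For existence, let $G_1,G_2,\dots$ be independent, where $G_j$ is a product of $K_j$ i.i.d. variables with law $w^j\rho(dw)/m_j$, and independently $\mathbb P(K_j=l)=(1-m_j)m_j^l$ for $l\ge0$. Then $\mathbb EG_j^s=(1-m_j)/(1-m_{j+s})$. Let $p=\rho(\{1\})=\lim_j m_j<1$ and put $V_k=(1-p)\prod_{j\ge k}G_j$. The product of expectations telescopes to

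$$
\mathbb EV_k^s=\prod_{j=k}^{k+s-1}(1-m_j).
$$

Since $\mathbb EV_1>0$ and every $G_j$ is positive, the zero-one law gives $V_1>0$ almost surely. Take $\lambda_\rho(d\pi)=\pi^{-1}\mathbb P(V_1\in d\pi)$. ∎

The law of $V_k$ is proportional to $\pi^k\lambda_\rho$. For $\rho=\mathrm{Beta}(\alpha,1)$ we have $1-m_s=s/(s+\alpha)$, which gives the beta process.

We will also use a discrete example. Write $(z;q)_k=\prod_{i=0}^{k-1}(1-zq^i)$ for $0<q<1$, and recall Euler's identities

$$
\sum_{k\ge0}\frac{z^k}{(q;q)_k}=\frac1{(z;q)_\infty},\qquad (z;q)_\infty=\sum_{k\ge0}\frac{(-1)^kq^{\binom k2}z^k}{(q;q)_k}. \tag{4}
$$

The first, valid for $|z|<1$, shows that for $0<c\le1$,

$$
\rho=(1-c)\delta_1+c\,\delta_q\quad\text{gives}\quad\lambda_\rho\propto\sum_{k\ge0}\frac{\delta_{cq^k}}{(q;q)_k}. \tag{5}
$$

## 4. Down-weighting for Bernoulli processes

Our main result says that these priors, with $\rho$ a probability measure, are the complete list of solutions.

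**Theorem 1 (Classification for Bernoulli processes).** *For a feature measure $H$, the following are equivalent.*

- *(a) $H$ admits down-weighting for $n$ Bernoulli processes, for every $n$.*
- *(b) It does so for $n=1$ and $n=2$.*
- *(c) $H\sim\mathrm{CRM}(\mu,\lambda_\rho)$ for a probability measure $\rho\notin\{\delta_0,\delta_1\}$ on $[0,1]$.*

*If almost surely no weight equals one, then $n=1$ suffices in (b). The measure $\rho$ is unique. The factor for $n$ observations is the state $W_n$ of the Markov chain*

$$
W_0=1,\qquad W_{n+1}=\begin{cases}W_n\,\xi_{n+1}&\text{with probability }W_n,\\ W_n&\text{otherwise,}\end{cases}\qquad \xi_n\overset{iid}\sim\rho. \tag{6}
$$

The chain (6) tracks the unassigned mass in the sequential construction of partitions of Pitman (1995). For constant $\xi$ it is the approximate counter of Morris (1978). A continuous-time relative appears in Bertoin and Yor (2001).

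The sufficiency of one observation does not follow from independence of $H^\circ$ and $X_1$ alone. A beta process with a random concentration has that independence and is not completely random. Appendix A1 shows that the second observation is needed when weights may equal one.

**Corollary 1 (Stick-breaking and the full posterior).** *The prior in (c) can be constructed from independent variables as*

$$
H=\sum_{i=1}^\infty\sum_{j=1}^{C_i}V_{ij}\prod_{l=1}^{i-1}\xi_{ij}^{(l)}\,\delta_{\theta_{ij}}, \tag{7}
$$

*where $C_i\sim\mathrm{Pois}(\mu(\Theta))$, $V_{ij}\overset d=V_1$, $\xi_{ij}^{(l)}\sim\rho$ and $\theta_{ij}\sim\mu/\mu(\Theta)$. An atom seen $k\ge1$ times in $n$ observations has posterior weight distributed as $V_k\widetilde W$, where $\widetilde W$ is independent of $V_k$ with law proportional to $w^k\,\mathbb P(W_{n-k}\in dw)$.*

*Proof.* By marking and superposition, (7) is completely random. By (3), the $s$th moment of its Lévy measure is

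$$
\mathbb EV_1^s\sum_{i\ge0}m_s^i=\frac{\lambda_\rho[\pi^{s+1}]}{1-m_s}=\lambda_\rho[\pi^s].
$$

The observed weight has law proportional to $\pi^k(1-\pi)^{n-k}\lambda_\rho$. By (2), its $s$th moment is $\mathbb EV_k^s\cdot\mathbb EW_{n-k}^{k+s}/\mathbb EW_{n-k}^k$. ∎

For $\rho=\mathrm{Beta}(\alpha,1)$, (7) is the stick-breaking construction of Paisley et al. (2010) and Paisley and Jordan (2016), which Campbell et al. (2019) extend while keeping beta factors. That construction and the sampler (1) therefore rest on the same identity (3). Truncating the prior draw after $R$ rounds discards a fraction $m_1^R$ of the expected unobserved mass, whatever the sample size.

In the beta process, the piece that is kept and the factor are the two parts of one break: $V_1\overset d=1-\xi$. This is what distinguishes it within the family.

**Corollary 2 (Recovering the beta process).** *Suppose that $H$ has no fixed atoms and that (1) holds for $n=1$, with i.i.d. $\eta$'s of some law on $(0,1)$. Then $H$ is a beta process.*

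*Proof.* All weights are less than one. The new prior draw almost surely avoids the observed locations, so the second sum in (1) represents $H^\circ$. Theorem 1 gives $H\sim\mathrm{CRM}(\mu,\lambda_\rho)$, with $\rho$ the law of $\xi=1-\eta$. An observed weight has the law of $V_1$, so

$$
\mathbb E(1-\xi)^s=\prod_{j=1}^s(1-m_j).
$$

For $s\ge2$, the coefficient of $m_s$ is $(-1)^s$ on the left and lies in $(-1,0)$ on the right. Hence $m_1$ determines every moment. The law $\mathrm{Beta}(\alpha,1)$ with $\alpha=m_1/(1-m_1)$ solves these equations, so it equals $\rho$. ∎

Power laws appear if the sampler may also change the mass of the prior draw.

**Theorem 2 (A power-law extension).** *Let $H\sim\mathrm{CRM}(\mu,\lambda)$, and allow the measure being down-weighted to be drawn from $\mathrm{CRM}(b_n\mu,\lambda)$ for some $b_n>0$. This sampler can be made exact for one Bernoulli process if and only if $\lambda=\lambda_\rho$ for a finite measure $\rho$ with $0<m_1<1$. It can then be made exact for every $n$. As $\epsilon\downarrow0$:*

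- *if $\rho((0,1])\le1$, then $\lambda([\epsilon,1])=O(\log(1/\epsilon))$;*
- *if $\rho((0,1])>1$, then $\lambda([\epsilon,1])\asymp\epsilon^{-\sigma}$, where $\sigma\in(0,1)$ solves $m_\sigma=1$.*

For example, the stable-beta process (Teh and Görür, 2009) has $\lambda(d\pi)\propto\pi^{-1-\sigma}(1-\pi)^{\alpha+\sigma-1}d\pi$. In rising factorials,

$$
\lambda[\pi^s(1-\pi)^n]/\lambda[\pi^s]=(\alpha+\sigma)_n/(\alpha+s)_n .
$$

For $\alpha>0$ it therefore uses the same $\mathrm{Beta}(\alpha,n)$ factors as (1), with $b_n=(\alpha+\sigma)_n/(\alpha)_n$.

### 4.1. Proof of sufficiency in Theorem 1 via the Markov chain

Assume (c) and write $\lambda=\lambda_\rho$. We prove (2) for $h=(1-\pi)^n$ and $W=W_n$ by induction, the case $n=0$ being trivial. By the induction hypothesis and (3),

$$
\begin{aligned}
\lambda[\pi^s(1-\pi)^{n+1}]&=\lambda[\pi^s]\,\mathbb EW_n^s-\lambda[\pi^{s+1}]\,\mathbb EW_n^{s+1}\\
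&=\lambda[\pi^s]\,\mathbb E\big[(1-W_n)W_n^s+m_sW_n^{s+1}\big]\\
&=\lambda[\pi^s]\,\mathbb EW_{n+1}^s .
\end{aligned} \tag{8}
$$

Thus (c) implies (a), which implies (b). Equation (3) recovers the moments of $\rho$ from $\lambda$, so $\rho$ is unique. ∎

### 4.2. Proof of necessity in Theorem 1 via factorial cumulants

Assume down-weighting for $n=1$, with factor $\xi\sim\rho$. Assume also that it holds for $n=2$, or that no weight equals one. Unless stated otherwise, $H^\circ$ refers to $n=1$. Since $H^\circ\ne0$ with positive probability, $m_1>0$.

*Step 1: All moments exist.* Put $S=H(\Theta)$ and $N=X_1(\Theta)$. Then $N<\infty$ almost surely, and

$$
\mathbb E[2^{-N}\mid H]=\prod_i(1-\pi_i/2)\le e^{-S/2}.
$$

Using in turn $H^\circ(\Theta)\le S$, independence, and Jensen's inequality over the factors,

$$
1\ge\mathbb E[2^{-N}e^{S/2}]\ge\mathbb E[2^{-N}]\;\mathbb Ee^{H^\circ(\Theta)/2}\ge\mathbb E[2^{-N}]\;\mathbb Ee^{m_1S/2}.
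$$

So $S$ has an exponential moment.

*Step 2: Two identities for cumulants.* Let $\mathcal F$ be the space of measurable functions $f(\theta,\pi)$ with $f/\pi$ bounded, and set $f(\theta,0)=0$. For $f_j\in\mathcal F$, define

$$
\nu_k(f_1,\dots,f_k)=\mathbb E\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{j=1}^kf_j(\theta_{i_j},\pi_{i_j}).
$$

Define the factorial cumulants $\kappa_k$ recursively by

$$
\nu_k(f_1,\dots,f_k)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa_{|B|}(f_B), \tag{9}
$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$ and $f_B=(f_j)_{j\in B}$. By Step 1, $\kappa_k$ is the integral of $\prod_j(f_j/\pi_j)$ against a finite signed measure. Dominated convergence therefore applies to it.

Below, $a_1,a_2,\dots$ denote bounded measurable functions of $\theta$. We claim:

**(A)** Split $\{1,\dots,k\}$ into nonempty sets $I$ and $J$. If $f_j=a_j\pi$ for $j\in I$, and $f_j=(1-\pi)g_j$ with $g_j\in\mathcal F$ for $j\in J$, then $\kappa_k(f_1,\dots,f_k)=0$.

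**(B)** For positive integers $s_1,\dots,s_k$,

$$
\kappa_k\big(a_1(1-\pi)\pi^{s_1},\dots,a_k(1-\pi)\pi^{s_k}\big)=m_{s_1}\cdots m_{s_k}\,\kappa_k(a_1\pi^{s_1},\dots,a_k\pi^{s_k}).
$$

For (A), sum $\prod_{j\in I}a_j$ over tuples of distinct observed atoms, and sum $\prod_{j\in J}g_j$ over tuples of distinct unobserved atoms. Conditioning on $H$ shows that the product of the two sums has expectation $\nu_k(f_1,\dots,f_k)$. The sums are independent, so this equals $\nu_{|I|}(f_I)\,\nu_{|J|}(f_J)$. In (9), the partitions with no block meeting both $I$ and $J$ already contribute that product. By induction on $k$, every other partition with at least two blocks contributes zero. Hence the one-block term vanishes.

For (B), the equality in law in Definition 1 gives the same identity for every $\nu_k$. It passes to $\kappa_k$ through (9).

*Step 3: The lowest cumulants vanish.* We show that

$$
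\kappa_k(a_1\pi,\dots,a_k\pi)=0,\qquad k\ge2. \tag{10}
$$

We use the identity

$$
\pi-\pi^s=(1-\pi)\sum_{l=1}^{s-1}\pi^l. \tag{11}
$$

By (A), $\kappa_k\big(a_1\pi,a_2(\pi-\pi^s),\dots,a_k(\pi-\pi^s)\big)=0$. If no weight equals one, letting $s\to\infty$ gives (10).

Otherwise we use $n=2$. The locations present in $X_1$ but not in $X_2$ are independent of the part of $H$ missed by both. The proof of (A) therefore gives

$$
\kappa_k\big(a_1\pi(1-\pi),(1-\pi)^2g_2,\dots,(1-\pi)^2g_k\big)=0 .
$$

Take $g_j=a_j\sum_{l=1}^{s-1}\pi^l$. Then $(1-\pi)^2g_j=a_j(1-\pi)(\pi-\pi^s)$, which converges to $a_j\pi(1-\pi)$ on all of $(0,1]$. Hence

$$
\kappa_k\big(a_1\pi(1-\pi),\dots,a_k\pi(1-\pi)\big)=0.
$$

Now (B) and $m_1>0$ give (10).

*Step 4: All higher cumulants vanish.* Fix $k\ge2$. In $\kappa_k(a_1\pi^{s_1},\dots,a_k\pi^{s_k})$, substitute for each $\pi^{s_j}$ from (11) and expand. The term containing only the functions $a_j\pi$ vanishes by (10), and the mixed terms vanish by (A). Applying (B) to what remains,

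$$
\kappa_k(a_1\pi^{s_1},\dots,a_k\pi^{s_k})=(-1)^k\sum_{l_1=1}^{s_1-1}\cdots\sum_{l_k=1}^{s_k-1}m_{l_1}\cdots m_{l_k}\,\kappa_k(a_1\pi^{l_1},\dots,a_k\pi^{l_k}).
$$

Induction on $s_1$ shows that all these quantities are zero. The functions $\prod_ja_j(\theta_j)\pi_j^{s_j-1}$ determine finite signed measures, so $\kappa_k=0$.

It follows that $\nu_k=\nu_1^{\otimes k}$ for every $k$. The numbers of atoms in disjoint subsets of $\Theta\times[\epsilon,1]$ thus have the joint factorial moments of independent Poisson variables, and these moments determine the law. So the atoms of $H$ form a Poisson process.

*Step 5: The mean measure.* Let $\mu=\mathbb EH$. Identity (B) with $k=1$ gives

$$
\nu_1(a\pi^{s+1})=\prod_{j=1}^s(1-m_j)\int a\,d\mu .
$$

Since $\nu_1(\pi^2)>0$, we have $m_1<1$, and the mean measure is $\mu\times\lambda_\rho$. An atom of $\mu$ would, with positive probability, put two points at one location. Hence $\mu$ is diffuse, and (c) holds. ∎

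### 4.3. Proof of Theorem 2 via renewal theory

Let $\rho_n$ be $b_n$ times the law of the factor. As in Lemma 1, the sampler is exact if and only if

$$
\lambda[\pi^s(1-\pi)^n]=\lambda[\pi^s]\int w^s\rho_n(dw),\qquad s=1,2,\dots
$$

For $n=1$ this is (3) with $\rho=\rho_1$, and $m_1=\lambda[\pi(1-\pi)]\in(0,1)$. For larger $n$, calculation (8) applies to the finite positive measures defined by

$$
\int f\,d\rho_{n+1}=\int\Big\{(1-w)f(w)+w\int f(wx)\,\rho(dx)\Big\}\rho_n(dw).
$$

Let $F$ be the image of $\rho|_{(0,1]}$ under $-\log$, and put $U=\sum_{i\ge0}F^{*i}$. The moment calculation in Corollary 1 gives

$$
\lambda([\epsilon,1])=\mathbb E\,U([0,\log(V_1/\epsilon)]),
$$

where the interval is empty if $V_1<\epsilon$.

If $F$ has mass at most one, then $U$ is a possibly defective renewal measure with $F(\{0\})<1$, so it grows at most linearly.

Otherwise $\sigma$ exists by continuity, and $e^{-\sigma y}F(dy)$ is a probability law with finite positive mean. Its renewal measure is $e^{-\sigma y}U(dy)$. By Blackwell's theorem (Feller, 1971, Ch. XI), the mass that this measure gives to intervals of a fixed large length in $[0,\infty)$ is bounded above and away from zero. Hence $U([0,x])\asymp e^{\sigma x}$ for $x\ge0$, and

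$$
\lambda([\epsilon,1])\asymp\epsilon^{-\sigma}\,\mathbb E[V_1^\sigma;V_1\ge\epsilon]\asymp\epsilon^{-\sigma}.\qquad\blacksquare
$$

## 5. Down-weighting for negative binomial processes

For the beta process, passing to negative binomial data merely replaces $n$ by $nr$ in the law of the factor. This does not extend to the whole family.

**Theorem 3 (Likelihoods that suit every prior).** *Let $h:[0,1]\to[0,1]$ be continuous, and smooth on $(0,1)$, with $h(0)=1$. Every prior in Theorem 1 admits $h$ if and only if $h(\pi)=\mathbb E(1-\pi)^N$ for a random integer $N\ge0$. If $nr$ is not an integer, some prior in Theorem 1 with all weights less than one fails to admit $(1-\pi)^{nr}$.*

*Proof.* Sufficiency follows by mixing over $n$.

For necessity, use (5) with $0<c<1$. Since $\lambda_\rho$ has an atom at $c$ and is carried by $\{cq^k\}$, the nonzero values of the factor must be powers of $q$. Put $p_j=\mathbb P(W=q^j)$. Equating the two Lévy measures in Lemma 1 and using (4),

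$$
\sum_jp_jz^j=(z;q)_\infty\sum_k\frac{h(cq^k)z^k}{(q;q)_k}.
$$

Therefore

$$
p_j=\sum_{k=0}^j\frac{(-1)^{j-k}q^{\binom{j-k}2}\,h(cq^k)}{(q;q)_k(q;q)_{j-k}}=(-c)^jq^{\binom j2}\,h[c,cq,\dots,cq^j],
$$

where the last factor is a divided difference. The second equality uses

$$
\prod_{0\le i\le j,\ i\ne k}(q^k-q^i)=(-1)^kq^{\binom j2-\binom{j-k}2}(q;q)_k(q;q)_{j-k}.
$$

Since $p_j\ge0$, letting $q\uparrow1$ gives $(-1)^jh^{(j)}(c)\ge0$ for all $j$ and $c$. A continuous function on $[0,1]$ whose derivatives of all orders are nonnegative on $(0,1)$ is a power series with nonnegative coefficients (Feller, 1971, Sec. VII.2). Applied to $z\mapsto h(1-z)$, this shows that it is a probability generating function. The function $z^{nr}$ is one only if $nr$ is an integer. ∎

We now consider negative binomial counts in which each unit is recorded independently with a detection probability $t\in(0,1]$. The case $t=1$ is the usual negative binomial process. Write $\phi(\pi)=\pi/(1-\pi)$ for the odds. For processes with shapes $r_i$ and detection probabilities $t_i$,

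$$
h=\prod_{i=1}^n(1+t_i\phi)^{-r_i}=\mathbb E\,e^{-T\phi},\qquad T=\sum_it_i\Gamma_i,\quad\Gamma_i\overset{ind}\sim\mathrm{Gam}(r_i,1). \tag{12}
$$

A *Bernstein function* $\psi$ is the Laplace exponent of a possibly killed subordinator $Y$, so that $\mathbb Ee^{-sY_u}=e^{-u\psi(s)}$ for $s>0$. These functions are nonnegative, nondecreasing and concave, and the class is closed under finite pointwise limits (Schilling et al., 2012, Chs. 3 and 5).

**Theorem 4 (Classification for negative binomial processes).** *For a feature measure $H$ with all weights less than one, the following are equivalent.*

- *(a) $H$ admits down-weighting for one process with shape $r=1$, at every detection probability.*
- *(b) It does so for any number of processes, with any shapes and detection probabilities.*
- *(c) $H\sim\mathrm{CRM}(\mu,\lambda)$, and for each $w\in(0,1)$ the sequence $\lambda[\pi^s\phi(w\pi)]/\lambda[\pi^s]$, $s=1,2,\dots$, extends to a Bernstein function.*

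*The Lévy measures of the solutions with finite expected counts, that is, with $\lambda[\phi]<\infty$, correspond one-to-one to the nonzero Bernstein functions $\psi$ through*

$$
\lambda[\pi^{s+1}]=\frac{\psi(s)}{1+\psi(s+1)}\,\lambda[\pi^s],\qquad s=1,2,\dots \tag{13}
$$

The beta process with $\alpha>1$ corresponds to the pure drift $\psi(s)=s/(\alpha-1)$.

### 5.1. Constructing the prior and the factor

**Lemma 3 (The prior attached to a subordinator).** *For each nonzero Bernstein function $\psi$, there is exactly one normalized Lévy measure $\lambda=\lambda^\psi$ on $(0,1)$ with*

$$
\lambda[\pi^s\phi]=\psi(s)\,\lambda[\pi^s],\qquad s=1,2,\dots \tag{14}
$$

*It satisfies (13) and $\lambda[\phi]<\infty$.*

*Proof.* Since $\pi^s\phi=\pi^{s+1}(1+\phi)$, equation (14) implies (13). This gives uniqueness.

For existence, let $\rho$ be the law of $e^{-Y_E}$, with $E$ an independent standard exponential variable. Then $m_s=1/(1+\psi(s))$. Concavity gives $\psi(j)\le j\psi(1)$, so

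$$
\lambda_\rho(\{1\})=\prod_{j\ge1}(1-m_j)=0.
$$

Put $\lambda=(1-\pi)\lambda_\rho/m_1$. By (3),

$$
\lambda[\pi^s]=\frac{m_s}{m_1}\lambda_\rho[\pi^s],\qquad\lambda[\pi^s\phi]=\frac{1-m_s}{m_1}\lambda_\rho[\pi^s].
$$

Thus $\lambda$ is normalized and satisfies (14). Also $\lambda[\phi]=1/m_1$. ∎

**Lemma 4 (The factor).** *The measure $\lambda^\psi$ admits $e^{-t\phi}$ for every $t\ge0$.*

*Proof.* First suppose that $\psi(s)=\beta(1-\mathbb E\xi^s)$, where $\beta>0$, $\xi\in[0,1]$ and $\mathbb E\xi<1$. Write $\lambda=\lambda^\psi$. Equation (14) says that

$$
\lambda[(\beta-\phi)\,\pi g(\pi)]=\beta\,\mathbb E\,\lambda[\xi\pi\,g(\xi\pi)] \tag{15}
$$

for polynomials $g$. By uniform approximation, it holds for all continuous $g$ on $[0,1]$.

For $v\ge0$ and $0\le w<1$, let $L(w,v)$ be the sum of a $\mathrm{Pois}(vw/(1-w))$ number of independent exponential variables with mean $1-w$. Put $L(1,v)=v$. These are the transition laws of Feller's subcritical branching diffusion. Since $\phi(w\pi)=w\phi(\pi)/(1+(1-w)\phi(\pi))$,

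$$
e^{-v\phi(w\pi)}=\mathbb E\,e^{-L(w,v)\phi(\pi)},\qquad\mathbb EL(w,v)=wv. \tag{16}
$$

Fix a positive integer $s$ and put $F(t)=\lambda[\pi^se^{-t\phi}]$, a bounded continuous function on $[0,\infty)$. Integrate the identity

$$
e^{-t\phi}=e^{-\beta t}+\int_0^te^{-\beta u}(\beta-\phi)\,e^{-(t-u)\phi}\,du
$$

against $\pi^s\lambda$, and apply (15) and (16). The result is

$$
F(t)=e^{-\beta t}F(0)+\int_0^t\beta e^{-\beta u}\,\mathbb E\big[\xi^sF(L(\xi,t-u))\big]\,du. \tag{17}
$$

Now run a Markov chain from $(Z_0,T_0)=(1,t)$. At each step, independently draw a new $\xi$ and an exponential variable $E$ of rate $\beta$, and set

$$
(Z_{k+1},T_{k+1})=\begin{cases}(Z_k,\,0)&\text{if }E\ge T_k,\\ (Z_k\xi,\ L(\xi,T_k-E))&\text{if }E<T_k.\end{cases}
$$

By (17), $\mathbb E[Z_k^sF(T_k)]=F(t)$ for all $k$. The sequence $Z_k$ decreases to a limit $W\in[0,1]$, and $\mathbb ET_k\le t(\mathbb E\xi)^k\to0$. Hence $F(t)=F(0)\,\mathbb EW^s$. The chain does not depend on $s$, so this is (2).

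For general $\psi$, put $\psi_\beta=\beta(1-e^{-\psi/\beta})$. This has the form just treated, with $\xi=e^{-Y_{1/\beta}}$, and $\psi_\beta\to\psi$ as $\beta\to\infty$. By (13), the moments of $\pi\lambda^{\psi_\beta}$ converge to those of $\pi\lambda^\psi$, so these laws converge weakly on $[0,1]$. The function $\pi^{s-1}e^{-t\phi}$ extends continuously to $[0,1]$. Thus $\lambda^\psi[\pi^se^{-t\phi}]/\lambda^\psi[\pi^s]$ is a termwise limit of moment sequences, and so is itself one. ∎

### 5.2. Proof of Theorem 4 via small detection probabilities

*Finite expected counts.* Suppose that $\lambda[\phi]<\infty$ and that $\lambda$ admits $(1+t\phi)^{-1}$, with factor $W(t)$, for every $t\in(0,1]$. The function $\psi_t(s)=(1-\mathbb EW(t)^s)/t$ is Bernstein. At positive integers, (2) gives

$$
\psi_t(s)=\frac{\lambda[\pi^s\phi/(1+t\phi)]}{\lambda[\pi^s]}\ \longrightarrow\ \frac{\lambda[\pi^s\phi]}{\lambda[\pi^s]}\qquad(t\downarrow0).
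$$

The $\psi_t$ are nondecreasing and satisfy $\psi_t(s)\le\max(1,s)\,\psi_t(1)$. By Helly's theorem, they converge pointwise on $(0,\infty)$ along a sequence $t\downarrow0$. The limit is a nonzero Bernstein function $\psi$ satisfying (14), so $\lambda=\lambda^\psi$.

Conversely, every $\lambda^\psi$ admits (12), by Lemma 4 and mixing over $T$. Finally, $\lambda^\psi$ determines $\psi$: equation (14) fixes the integer moments of $e^{-Y_1}$, and hence its law.

*(a) implies (c).* When $r=t=1$, the set of observed locations is a Bernoulli process. Theorem 1 with $n=1$ therefore gives $H\sim\mathrm{CRM}(\mu,\lambda)$.

For $w\in(0,1)$, define the normalized Lévy measure $\lambda_{(w)}$ by $\lambda_{(w)}[f]=w^{-1}\lambda[f(w\pi)]$. It satisfies $\lambda_{(w)}[\phi]<\infty$. By (2), it admits $h$ exactly when $\lambda$ admits $h(w\pi)$. For $t\in(0,1]$ put $u=1-w+tw\in(0,1]$. Then

$$
\frac1{1+t\phi(w\pi)}=\frac{1-w}u+\frac{tw}u\cdot\frac1{1+u\phi(\pi)}.
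$$

The right side is a mixture of two functions that $\lambda$ admits. So the first part of the proof applies to $\lambda_{(w)}$, and (14) for this measure is condition (c).

*(c) implies (b).* By Lemma 3, each $\lambda_{(w)}$ has the form $\lambda^\psi$. By Lemma 4, $\lambda$ then admits $e^{-t\phi(w\pi)}$ for all $t\ge0$. Let $w\uparrow1$ and mix over $T$ as in (12).

Since (b) contains (a), the proof is complete. ∎

## 6. Conclusion

We have identified all priors whose unobserved atoms, under Bernoulli sampling, are a down-weighted copy of the prior. They are completely random and are indexed by the law of the factor. Among them, only the beta process also uses the complement of that factor as the weight of an observed atom. For negative binomial sampling with arbitrary detection probabilities the family is smaller, and its members with finite expected counts are indexed by subordinators.

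We have not parametrized the priors that work for all negative binomial shapes when only perfect detection is required. Theorem 3 and Appendix A2 show that this class lies strictly between those of Theorems 4 and 1.

## Appendix

### A1. One observation does not suffice when weights may equal one

Fix $q\in(0,1)$, put $u_k=1/(q;q)_k$, and expand $(qz;q)_\infty=\sum_ld_lz^l$. Then $\sum_l|d_l|<\infty$ and $\sum_ld_l>0$. Choose $\delta>0$ with $\delta\sum_l|d_l|<\sum_ld_l$, and let $\varepsilon_0,\varepsilon_1,\dots$ be i.i.d. uniform on $[1-\delta,1+\delta]$.

The sequence $A_k=\sum_ld_l\varepsilon_{k+l}$ is positive, bounded and stationary. By (4),

$$
\sum_{k\ge0}q^ku_kA_k=\varepsilon_0 .
$$

Given the $\varepsilon$'s, let the atoms of $H$ form a Poisson process with mean $\mu\times\sum_kA_ku_k\delta_{q^k}$. Conditionally, $X_1$ and $H^\circ$ are independent, and $X_1$ is Poisson with mean $\varepsilon_0\mu$. Since $(1-q^k)u_k=u_{k-1}$, the conditional Lévy measure of $H^\circ$ is

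$$
\sum_{k\ge0}A_{k+1}u_k\delta_{q^{k+1}},
$$

which does not involve $\varepsilon_0$.

Hence $H^\circ$ is independent of $X_1$, and by stationarity it has the law of $qH$. So $H$ admits down-weighting for $n=1$. It does not satisfy Theorem 1(c), because the variance of $X_1(\Theta)$ exceeds its mean.

### A2. A prior that needs perfect detection

Let $\lambda(d\pi)\propto\pi^{-1}(1-\pi)(2-\pi)\,d\pi$. For $r>0$ and $B\sim\mathrm{Beta}(3,r)$, evaluating the beta integrals gives

$$
\frac{\lambda[\pi^s(1-\pi)^r]}{\lambda[\pi^s]}=\mathbb EB^s\left(\frac2{2+r}+\frac r{2+r}\cdot\frac4{s+4}\right).
$$

The bracket is the $s$th moment of a mixture of $\delta_1$ and $\mathrm{Beta}(4,1)$. Thus $\lambda$ admits $(1-\pi)^r$ for every $r>0$.

On the other hand, $\lambda[\phi]<\infty$ and

$$
\frac{\lambda[\pi^s\phi]}{\lambda[\pi^s]}=s-1+\frac4{s+4}.
$$

This sequence is strictly convex, so (14) holds for no Bernstein function. The prior therefore lies outside the class of Theorem 4.
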